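\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{Geometry-robust preconditioning of the coupled Stokes--Darcy system on voxel domains, and its limit at large Darcy number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the coupled Stokes--Darcy system can be solved robustly with respect to the geometry as well as the parameters. The two regions are arbitrary unions of voxels of size $H$ in the unit square or cube; in three dimensions the porous region is assumed to be attached to the outer boundary. The permeability $\kappa$ is an arbitrary positive number on each porous voxel and the slip coefficient is bounded below. We use a hybridizable discontinuous Galerkin method of fixed degree on a uniform mesh of size $h\le H$. The deciding quantity is the Darcy number $D=\max(1,\max\kappa/H^2)$, with the inner maximum taken over the interface. From one explicit sparse diagonally dominant matrix we construct a preconditioner for the condensed system with which MINRES reaches a tolerance $\epsilon$ in $O(\sqrt D\log(2/H)\log(2/\epsilon))$ iterations, uniformly in the geometry, the permeability contrast, the viscosity and $h$. For bounded $D$ this gives a randomized solver of nearly linear cost. We then prove that the dependence on $D$ cannot be removed. For $h=H$, the best algorithm on two processors that exchange messages of the size of a trace vector needs $\min(D,1/H)^{\Theta(1)}$ messages in the worst case, up to logarithmic factors. For polynomially large $D$, the planar problem contains every polynomially conditioned dense linear system of order about $1/H$.
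\end{abstract}

\section{Introduction}

Flow through vuggy rock, karst or a filter is modelled by the Stokes equations in the open space and Darcy's law in the porous matrix, joined by the Beavers--Joseph--Saffman conditions \cite{BJ,Saffman}. In such applications the geometry often comes from a segmented image. The fluid then occupies many cavities and narrow channels, and the permeability jumps by orders of magnitude between neighbouring voxels. This paper concerns the linear systems produced in this setting by the strongly conservative hybridizable discontinuous Galerkin (HDG) method of \cite{CRW}.

Robust solvers for the coupled problem are usually derived by operator preconditioning \cite{MW}. The preconditioners of \cite{HKM,BKKM,HKMW} use fractional operators on the interface, and that of \cite{BHW} builds flux continuity into the velocity space. Henr\'iquez, Kuchta, Lee and Rhebergen \cite{HKLR} treat the statically condensed HDG system, using the framework of \cite{HLR25} and a Robin term for the Darcy pressure. They assume a constant permeability $\kappa$ and a slip coefficient $\alpha\le c_\alpha\kappa^{1/2}$, which for fixed $\alpha$ excludes small permeabilities. In all of these analyses the two regions are fixed. Their inf-sup, Korn and trace constants enter the estimates, and these constants degenerate for narrow or fragmented regions.

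More is known for each equation separately. For the Stokes problem, norms and preconditioners adapted to the geometry were recently studied in \cite{XXZGX,XXG}. The Darcy problem with scalar permeability reduces to a graph Laplacian, which can be solved in nearly linear time for every geometry and contrast \cite{KS}. It is natural to ask whether the coupled problem is equally tractable. We know of no earlier result in either direction.

We show that the answer depends on one number. Let $H$ be the voxel size, and let the Darcy number $D$ be the larger of $1$ and the maximum of $\kappa/H^2$ on the interface. We work on the unit square or cube with a uniform mesh of size $h\le H$, a fixed polynomial degree, a scalar permeability that is constant on each voxel, and $\alpha\ge\alpha_0>0$. In three dimensions we assume that no part of the porous matrix floats freely in the fluid. There are two main results.
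\begin{enumerate}
\item The condensed system has an explicit preconditioner, given by a sparse diagonally dominant matrix, with which MINRES reaches a tolerance $\epsilon$ in $O(\sqrt D\log(2/H)\log(2/\epsilon))$ iterations (Theorem~\ref{thm:main}). The constant does not depend on the shape, width or number of the fluid and porous regions, nor on the contrast, the viscosity, $\alpha$ or $h$. For bounded $D$, a system with $N$ unknowns is solved in $O(N\log^4N\log(2/\epsilon))$ expected operations.
\item No method is also robust in $D$. Suppose that two processors each hold half of the domain, that $h=H$, and that each message has the size of a trace vector on the cut. Up to logarithmic factors, the worst-case number of messages needed by the best algorithm is $\min(D,1/H)^{\Theta(1)}$ (Theorem~\ref{thm:comm} and Corollary~\ref{cor:threshold}). This is unconditional and allows unlimited local work. Moreover, a nearly linear solver for the planar problem with polynomially large $D$ would solve polynomially conditioned dense linear systems in nearly linear time (Theorem~\ref{thm:dense}).
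\end{enumerate}
Darcy's law is an average over pores whose size is at least of order $\kappa^{1/2}$, so bounded $D$ is the physical regime. For rock with $\kappa=10^{-12}\,\mathrm m^2$ we have $D=1$ as soon as the voxels exceed one micrometre. In the hard instances the viscosity is constant, $\alpha=1$, the permeability takes two values, and each fluid component has at most twelve voxels. Neither subproblem is then difficult, and the obstruction comes from the coupling.

For the first result we tile the fluid by cubes that shrink to the size $\max(h,\kappa^{1/2})$ at the interface. Adding Robin terms on the tile boundaries to the velocity norm turns the pressure Schur complement into a resistor network that couples the Stokes and Darcy pressures. Solving the divergence equation over a Whitney decomposition is an idea from \cite{DMRT}. The pressure norm is a sum-space norm as in \cite{CC,MW}, and its interface term is the Robin term of \cite{HKLR} applied to a pressure jump. For the second result we use small fluid regions as pistons in a hydraulic circuit. Hardness reductions for structured linear systems were introduced in \cite{KZ}, and our pistons realize the transposes of the averaging equations of \cite{DKPZ}. The message bound is a continuous form of pointer chasing \cite{NW}. Communication bounds for the exact solution of unstructured systems appear in \cite{VWW}.

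Sections~\ref{s:model} and~\ref{s:hdg} describe the model and its discretization. Section~\ref{s:wp} proves well-posedness with explicit dependence on the geometry, and Section~\ref{s:prec} derives the preconditioner. The lower bounds are proved in Section~\ref{s:lower}, and conclusions follow in Section~\ref{s:concl}.

\section{The coupled Stokes--Darcy problem}
\label{s:model}

Let $\Omega=(0,1)^{\dim}$ with $\dim=2,3$, and let $H\le 1/2$ be a power of two. The closed cubes of the grid $H\mathbb Z^{\dim}$ are called \emph{voxels}. An \emph{image} declares each voxel in $\overline\Omega$ to be fluid or porous and assigns a permeability $\kappa>0$ to each porous voxel. The fluid voxels form the region $\Omega^s$ and the porous voxels form $\Omega^d$. The interface $\Gamma^I$ is the union of the faces shared by a fluid and a porous voxel, and $\Gamma^j:=\partial\Omega\cap\partial\Omega^j$ for $j=s,d$. On $\Gamma^I$, the normal $n$ points out of $\Omega^s$ and $\kappa$ is the permeability of the adjacent porous voxel.

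Given $f^s$, and $f^d$ with zero mean, the problem is
\begin{equation}
\label{eq:pde}
\begin{aligned}
-\nabla\cdot2\mu\varepsilon(u)+\nabla p&=f^s, & \nabla\cdot u&=0 &&\text{in }\Omega^s, & u&=0 &&\text{on }\Gamma^s,\\
\mu\kappa^{-1}u+\nabla p&=0, & -\nabla\cdot u&=f^d &&\text{in }\Omega^d, & u\cdot n&=0&&\text{on }\Gamma^d,
\end{aligned}
\end{equation}
with the interface conditions
\begin{equation*}
u^s\cdot n=u^d\cdot n,\qquad p^s-2\mu\varepsilon(u^s)n\cdot n=p^d,\qquad -2\mu(\varepsilon(u^s)n)^t=\alpha\mu\kappa^{-1/2}(u^s)^t .
\end{equation*}
Here $\varepsilon$ is the symmetric gradient and $v^t:=v-(v\cdot n)n$. We assume $\alpha\ge\alpha_0$ for a fixed $\alpha_0\in(0,1]$. Dividing $p$ and $f^s$ by $\mu$ removes the viscosity, so we set $\mu=1$. For general $\mu$, the velocity part of each quadratic form below is multiplied by $\mu$ and the pressure part by $\mu^{-1}$.

Two numbers associated with an image will appear in the estimates. The first is the \emph{Darcy number}
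\begin{equation*}
D:=\max\big(1,\ \max_{\Gamma^I}\kappa/H^2\big).
\end{equation*}
For the second, call a voxel \emph{solid} if it is porous or lies outside $\Omega$, and identify the voxels with the points of $\mathbb Z^{\dim}$. Let $\rho_W\ge1$ be the $\ell^\infty$-distance from a fluid voxel $W$ to the nearest solid voxel, and write $W\sim W'$ if two voxels share a face. We denote by $\Lambda$ the smallest number $\Lambda\ge1$ such that
\begin{equation}
\label{eq:hardy}
\sum_{W\text{ fluid}}\rho_W^{-2}w_W^2\le\Lambda^2\sum_{W\sim W'}(w_W-w_{W'})^2
\end{equation}
for all lattice functions $w$ that vanish on the solid voxels. An image is \emph{anchored} if the union of its solid voxels is connected. The following lemma is proved in Appendix~\ref{ap:hardy}.

\begin{lemma}
\label{lem:hardy}
If $\dim=2$, or if $\dim=3$ and the image is anchored, then $\Lambda\le c\log(2/H)$ with an absolute constant $c$.
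\end{lemma}

\section{The hybridizable discontinuous Galerkin discretization}
\label{s:hdg}

Let $h\le H$ be a power of two. Let $\mathcal T_h=\mathcal T_h^s\cup\mathcal T_h^d$ be the Kuhn triangulation of $\Omega$ cut out by the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$. Fix a degree $k\ge1$. The space $\boldsymbol V_h$ consists of pairs $\bv=(v,\bar v)$. Here $v$ is in $[\mathbb P_k]^{\dim}$ on each cell, and $\bar v$ is in $[\mathbb P_k]^{\dim}$ on each face of $\mathcal T_h^s$ and vanishes on $\Gamma^s$. The space $\boldsymbol Q_h$ consists of $\bq=(\bq^s,\bq^d)$ with $\bq^j=(q^j,\bar q^j)$, where $q^j$ is in $\mathbb P_{k-1}$ on each cell and $\bar q^j$ is in $\mathbb P_k$ on each face of $\mathcal T_h^j$. No continuity is imposed. A continuous function is identified with the pair formed by itself and its trace.

On a cell $K$ with diameter $h_K$ and outward normal $n$ we define
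\begin{align*}
d_K^s(\bu,\bv)&:=2(\varepsilon(u),\varepsilon(v))_K+2\eta h_K^{-1}\langle u-\bar u,v-\bar v\rangle_{\partial K}
-2\langle\varepsilon(u)n,v-\bar v\rangle_{\partial K}-2\langle\varepsilon(v)n,u-\bar u\rangle_{\partial K},\\
b_K^s(\bq^s,\bv)&:=-(q^s,\nabla\cdot v)_K+\langle\bar q^s,(v-\bar v)\cdot n\rangle_{\partial K},\\
b_K^d(\bq^d,v)&:=-(q^d,\nabla\cdot v)_K+\langle\bar q^d,v\cdot n\rangle_{\partial K}.
\end{align*}
A subscript $\omega$ in place of $K$ means the sum over the cells in $\omega$. We set
\begin{align*}
d_h(\bu,\bv)&:=d^s_{\Omega^s}(\bu,\bv)+(\kappa^{-1}u,v)_{\Omega^d}+\alpha\langle\kappa^{-1/2}\bar u^t,\bar v^t\rangle_{\Gamma^I},\\
b_h(\bq,\bv)&:=b^s_{\Omega^s}(\bq^s,\bv)+b^d_{\Omega^d}(\bq^d,v)+\langle\bar q^d,\bar v\cdot n\rangle_{\Gamma^I}.
\end{align*}
The HDG method seeks $(\bu_h,\bp_h)\in\boldsymbol V_h\times\boldsymbol Q_h$ such that
\begin{equation}
\label{eq:hdg}
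d_h(\bu_h,\bv)+b_h(\bp_h,\bv)+b_h(\bq,\bu_h)=(f^s,v)_{\Omega^s}+(f^d,q^d)_{\Omega^d}\qquad\forall(\bv,\bq)\in\boldsymbol V_h\times\boldsymbol Q_h .
\end{equation}
Since $\bar v$ is single-valued, this is the method of \cite{CRW,HKLR}. Pressures are taken modulo a global constant. The constraint in \eqref{eq:hdg} says that $u_h$ is $H(\mathrm{div})$-conforming on $\Omega$, has the prescribed (projected) divergence, has zero normal trace on $\partial\Omega$, and satisfies $u_h\cdot n=\bar u_h\cdot n$ on $\Gamma^I$.

A constant is \emph{uniform} if it depends only on $\dim$, $k$, $\eta$ and $\alpha_0$. In particular, it does not depend on the image. The symbols $\lesssim$ and $\simeq$ hide uniform constants. For a union $\omega$ of cells in one region we write
\begin{equation*}
|\bv|_{1,\omega}^2:=\sum_{K\subset\omega}\big(\|\nabla v\|_K^2+h^{-1}\|v-\bar v\|_{\partial K}^2\big),\qquad
\|\bq^s\|_{0,\omega}^2:=\sum_{K\subset\omega}\big(\|q^s\|_K^2+h\|\bar q^s\|_{\partial K}^2\big).
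\end{equation*}
The first notation is also used for $\bq^d$, and $|\bv|_{\varepsilon,\omega}$ is obtained by replacing $\nabla v$ by $\varepsilon(v)$. We fix $\eta$ large enough that $d_K^s(\bv,\bv)\simeq|\bv|_{\varepsilon,K}^2$; see \cite{CRW}.

We use standard estimates only on cells and boxes, where their constants are uniform by scaling. Let $\omega$ be a dyadic cube of side $\ell\ge h$, or the union of two such cubes with a common face, contained in one region. For each pair $\bv$ there are a constant $c$ (the mean of $v$), a rigid motion $\xi$ and a function $\tilde v\in H^1(\omega)$ with
\begin{subequations}
\begin{align}
\label{eq:P}\ell^{-2}\|v-c\|_\omega^2+\ell^{-1}\|\bar v-c\|_{\partial\omega}^2&\lesssim|\bv|_{1,\omega}^2,\\
\label{eq:K}|\bv-\xi|_{1,\omega}^2+\ell^{-2}\|v-\xi\|_\omega^2+\ell^{-1}\|\bar v-\xi\|_{\partial\omega}^2&\lesssim|\bv|_{\varepsilon,\omega}^2,\\
\label{eq:O}\|\nabla\tilde v\|_\omega^2+h^{-2}\|v-\tilde v\|_\omega^2+h^{-1}\|\bar v-\tilde v\|_{\partial\omega}^2&\lesssim|\bv|_{1,\omega}^2 .
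\end{align}
\end{subequations}
These are the discrete Poincar\'e, trace and Korn inequalities and the estimate for nodal averaging \cite{Br03,Br04,KP}. Estimate \eqref{eq:P} also applies to $\bq^d$. By \cite[Lemma 1]{RW} and \cite[Appendix A]{HKLR}, respectively,
\begin{subequations}
\begin{align}
\label{eq:IS}\min_{c\in\mathbb R}\|\bq^s-c\|_{0,\omega}&\lesssim\sup_{\bar v|_{\partial\omega}=0}\frac{b_\omega^s(\bq^s,\bv)}{|\bv|_{1,\omega}},\\
\label{eq:ID}|\bq^d|_{1,K}&\simeq\sup_v\frac{b_K^d(\bq^d,v)}{\|v\|_K}.
\end{align}
\end{subequations}

\section{Uniform well-posedness}
\label{s:wp}

Section~\ref{ss:norms} introduces a tiling of the fluid region and the associated norms. In these norms $b_h$ is bounded and inf-sup stable with uniform constants for every image. The numbers $D$ and $\Lambda$ enter only through the coercivity of $d_h$ on the kernel of $b_h$.

\subsection{Tiles and weighted inner products}
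\label{ss:norms}

A closed dyadic cube $T\subset\overline{\Omega^s}$ of side $\ell_T\ge h$ is \emph{admissible} if at least one of the following holds:
\begin{enumerate}
\item[(i)] $\ell_T=h$;
\item[(ii)] $\ell_T\le H$, and $\ell_T^2\le\kappa$ on every face of $T$ that lies in $\Gamma^I$;
\item[(iii)] the concentric cube $3T$ is contained in $\overline{\Omega^s}$.
\end{enumerate}
The maximal admissible cubes are called \emph{tiles}. They partition $\Omega^s$, and sums over $T$ run over all tiles. We write $T\sim T'$ if a face of the smaller tile lies in the boundary of the other. For a vector $r=(r_T)$ with one number per tile, we define the network energy
\begin{equation*}
\mathcal N(r,\bar q^d):=\sum_{T\sim T'}\min(\ell_T,\ell_{T'})^{\dim}(r_T-r_{T'})^2+\sum_T\ell_T\|\bar q^d-r_T\|_{\partial T\cap\Gamma^I}^2 .
\end{equation*}
The inner products on $\boldsymbol V_h$ and $\boldsymbol Q_h/\mathbb R$ are given by the quadratic forms
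\begin{subequations}
\label{eq:norms}
\begin{align}
\tn{\bv}_v^2&:=|\bv|_{1,\Omega^s}^2+\sum_T\ell_T^{-1}\|\bar v\|_{\partial T}^2+\alpha\|\kappa^{-1/4}\bar v^t\|_{\Gamma^I}^2+\|\kappa^{-1/2}v\|_{\Omega^d}^2,\\
\tn{\bq}_q^2&:=\min_r\Big(\sum_T\|\bq^s-r_T\|_{0,T}^2+\mathcal N(r,\bar q^d)\Big)+\sum_{K\in\mathcal T_h^d}\kappa|\bq^d|_{1,K}^2 .
\end{align}
\end{subequations}
The second form vanishes only for a global constant. We put $\tn{(\bv,\bq)}^2:=\tn{\bv}_v^2+\tn{\bq}_q^2$.

\subsection{Boundedness}

\begin{lemma}[Boundedness]
\label{lem:bdd}
For every image, $|d_h(\bu,\bv)|\lesssim\tn{\bu}_v\tn{\bv}_v$ and $|b_h(\bq,\bv)|\lesssim\tn{\bq}_q\tn{\bv}_v$.
\end{lemma}
\begin{proof}
The first bound holds because $0\le d_h(\bv,\bv)\lesssim\tn{\bv}_v^2$. For the second, the divergence theorem on each cell gives $b_T^s(r_T,\bv)=-r_T\int_{\partial T}\bar v\cdot n_T$, where $n_T$ is the outward normal of $T$. Hence, for every $r$,
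\begin{equation}
\label{eq:split}
\begin{split}
b_h(\bq,\bv)={}&\sum_Tb_T^s(\bq^s-r_T,\bv)-\sum_{T\sim T'}(r_T-r_{T'})\int_{T\cap T'}\bar v\cdot n_T\\
&+\sum_T\langle\bar q^d-r_T,\bar v\cdot n\rangle_{\partial T\cap\Gamma^I}+b_{\Omega^d}^d(\bq^d,v).
\end{split}
\end{equation}
If $\ell_T\le\ell_{T'}$, the integral over $T\cap T'$ is at most $\ell_T^{\dim/2}\cdot\ell_T^{-1/2}\|\bar v\|_{T\cap T'}$ in modulus. Apply the Cauchy--Schwarz inequality to the three sums and \eqref{eq:ID} to the last term, and minimize over $r$.
\end{proof}

\subsection{Stability and well-posedness}

\begin{lemma}[Stability]
\label{lem:infsup}
For every image and every $\bq\in\boldsymbol Q_h$,
\begin{equation*}
\tn{\bq}_q\lesssim\mathcal S:=\sup_{0\ne\bv\in\boldsymbol V_h}\frac{b_h(\bq,\bv)}{\tn{\bv}_v}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\mathcal S_i$ denote the same supremum over a subspace of locally supported functions. If the supports have bounded overlap, then
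\begin{equation}
\label{eq:local}
\sum_i\mathcal S_i^2\lesssim\mathcal S^2 .
\end{equation}
To see this, choose $\bv_i$ with $b_h(\bq,\bv_i)=\tn{\bv_i}_v^2=\mathcal S_i^2$ and test with $\sum_i\bv_i$.

\emph{Cells and tiles.} Testing on single Darcy cells and using \eqref{eq:ID} gives $\sum_K\kappa|\bq^d|_{1,K}^2\lesssim\mathcal S^2$. Let $r_T$ minimize $\|\bq^s-r_T\|_{0,T}$. A function supported in $T$ with $\bar v=0$ on $\partial T$ has $\tn{\bv}_v=|\bv|_{1,T}$. So \eqref{eq:IS} and \eqref{eq:local} give $\sum_T\|\bq^s-r_T\|_{0,T}^2\lesssim\mathcal S^2$. It remains to bound $\mathcal N(r,\bar q^d)$.

For a face $\sigma$ of a tile $T$, write $\ell=\ell_T$ and let $T_\sigma$ be the mirror image of $T$ across $\sigma$.

\emph{Neighbouring tiles.} Let $\sigma=T\cap T'$ with $\ell\le\ell_{T'}$. Then $T_\sigma\subset T'$. Put $\omega=T\cup T_\sigma$ and consider functions supported in $\omega$ with $\bar v=0$ on $\partial\omega$. On the tile boundaries, such a $\bar v$ is nonzero only on $\sigma$. Since it vanishes on the other faces of $T$, \eqref{eq:P} gives $\ell^{-1}\|\bar v\|_\sigma^2\lesssim|\bv|_{1,T}^2$. Thus $\tn{\bv}_v\lesssim|\bv|_{1,\omega}$. By \eqref{eq:IS} there is a constant $c$ with $\|q^s-c\|_\omega\lesssim\mathcal S_\omega$, and so
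\begin{equation*}
\ell^{\dim}(r_T-r_{T'})^2\lesssim\mathcal S_\omega^2+\|q^s-r_T\|_T^2+\|q^s-r_{T'}\|_{T_\sigma}^2 .
\end{equation*}
The cubes $T_\sigma$ attached to one face of $T'$ have disjoint interiors. The sets $\omega$ therefore have bounded overlap, and the sum of the right-hand sides is $\lesssim\mathcal S^2$.

\emph{The interface.} Let $\sigma\subset\Gamma^I$. If $\ell=h$, test with $v=0$ and $\bar v=h(\bar q^d-\bar q^s)n$ on $\sigma$. Then $b_h(\bq,\bv)=h\|\bar q^d-\bar q^s\|_\sigma^2\simeq\tn{\bv}_v^2$, and hence
\begin{equation*}
\ell\|\bar q^d-r_T\|_\sigma^2\lesssim\mathcal S_\sigma^2+\|\bq^s-r_T\|_{0,T}^2 .
\end{equation*}
If $\ell\ge2h$, then $T$ satisfies (ii). So $T_\sigma$ lies in one porous voxel and $\ell^2\le\kappa$ there. By \eqref{eq:P} there is a constant $c$ with
\begin{equation}
\label{eq:osc}
\ell\|\bar q^d-c\|_\sigma^2\lesssim\ell^2|\bq^d|_{1,T_\sigma}^2\le\kappa|\bq^d|_{1,T_\sigma}^2 .
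\end{equation}
Let $\phi$ be the restriction to $T$ of the hat function of the centre of $\sigma$ on the Kuhn mesh of size $\ell/2$, and test with $\bv=\phi n$. The tangential trace vanishes, so $\tn{\bv}_v^2\simeq\ell^{\dim-2}$. Also $\int_\sigma\phi\simeq\ell^{\dim-1}$. By \eqref{eq:split},
\begin{equation*}
(c-r_T)\int_\sigma\phi=b_h(\bq,\bv)-b_T^s(\bq^s-r_T,\bv)-\langle\bar q^d-c,\phi\rangle_\sigma .
\end{equation*}
We divide by $\ell^{(\dim-2)/2}$ to bound $\ell^{\dim/2}|c-r_T|$, and combine the result with \eqref{eq:osc}:
\begin{equation*}
\ell\|\bar q^d-r_T\|_\sigma^2\lesssim\mathcal S_\sigma^2+\|\bq^s-r_T\|_{0,T}^2+\kappa|\bq^d|_{1,T_\sigma}^2 .
\end{equation*}
The cubes $T_\sigma$ attached to one face of a porous voxel have disjoint interiors. Summing over $\sigma$ and using \eqref{eq:local} completes the proof.
\end{proof}

\begin{lemma}[Coercivity on the kernel]
\label{lem:coer}
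If $b_h(\bq,\bv)=0$ for all $\bq\in\boldsymbol Q_h$, then $\tn{\bv}_v^2\lesssim D\Lambda^2d_h(\bv,\bv)$.
\end{lemma}
\begin{proof}
Write $E:=d_h(\bv,\bv)$. We have to bound the first two terms of $\tn{\bv}_v^2$.

\emph{Step 1: the interface trace.} For a voxel face $\Sigma\subset\Gamma^I$, let $\delta=\delta_\Sigma$ be the largest power of two in $[h,H]$ with $\delta^2\le\kappa$, or $\delta=h$ if there is none. Then $\kappa\le4\delta^2$ if $\delta<H$, and $\kappa\le4D\delta^2$ in all cases. We claim that
\begin{equation}
\label{eq:trace}
\sum_{\Sigma\subset\Gamma^I}\delta_\Sigma^{-1}\|\bar v\|_\Sigma^2\lesssim DE .
\end{equation}
For the tangential component this follows from $\delta^{-1}\le2D^{1/2}\kappa^{-1/2}$ and $\alpha\ge\alpha_0$.

For the normal component, divide $\Sigma$ into dyadic pieces $\sigma$ of side $\delta$. Let $\omega^s$ and $\omega^d$ be the fluid and the porous cube with face $\sigma$. Take $\xi$ from \eqref{eq:K} on $\omega^s$. The function $w=\xi\cdot n$ is affine and constant in the direction $n$. Let $\psi$ be a rescaled copy of a fixed Lipschitz function on $\omega^d$ that is positive inside $\sigma$ and vanishes on the other faces. Since $v$ is divergence-free in $\omega^d$ and $v\cdot n=\bar v\cdot n$ on $\sigma$,
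\begin{equation*}
\|w\|_\sigma^2\lesssim\langle w,\psi w\rangle_\sigma=\langle(\xi-\bar v)\cdot n,\psi w\rangle_\sigma-(v,\nabla(\psi w))_{\omega^d}
\lesssim\big(\|\bar v-\xi\|_\sigma+\delta^{-1/2}\|v\|_{\omega^d}\big)\|w\|_\sigma .
\end{equation*}
Consequently
\begin{equation*}
\delta^{-1}\|\bar v\cdot n\|_\sigma^2\lesssim|\bv|_{\varepsilon,\omega^s}^2+\delta^{-2}\|v\|_{\omega^d}^2\le|\bv|_{\varepsilon,\omega^s}^2+4D\kappa^{-1}\|v\|_{\omega^d}^2 .
\end{equation*}
The cubes have bounded overlap, and \eqref{eq:trace} follows.

\emph{Step 2: the gradient.} On each fluid voxel $W$ take $\xi_W$ from \eqref{eq:K}, and set $\xi_W=0$ on solid voxels. We compare both sides of each voxel face with $\bar v$ and use \eqref{eq:trace} with $\delta_\Sigma\le H$. This gives
\begin{equation*}
\sum_{W\sim W'}H^{-1}\|\xi_W-\xi_{W'}\|_{W\cap W'}^2\lesssim DE,
\end{equation*}
where the faces on $\partial\Omega$ are included. Now apply Korn's inequality for piecewise $H^1$ fields \cite{Br04} to this piecewise rigid field on the whole cube $\Omega$. Its constant does not depend on the image, and it yields $\sum_W\|\nabla\xi_W\|_W^2\lesssim DE$. Let $w_W$ be the value of $\xi_W$ at the centre of $W$. Together with \eqref{eq:K} we obtain
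\begin{equation}
\label{eq:grad}
|\bv|_{1,\Omega^s}^2+H^{-2}\sum_{W\text{ fluid}}\|v-w_W\|_W^2+H^{\dim-2}\sum_{W\sim W'}|w_W-w_{W'}|^2\lesssim DE .
\end{equation}

\emph{Step 3: large tiles.} The dyadic parent $T^*$ of a tile $T$ is not admissible. If $\ell_T\ge H$, then $3T^*$ contains a solid voxel, so $\rho_WH\le4\ell_T$ for all $W\subset T$. By \eqref{eq:hardy} and \eqref{eq:grad},
\begin{equation*}
\sum_{\ell_T\ge H}\ell_T^{-2}\|v\|_T^2\le16\sum_{W\text{ fluid}}(\rho_WH)^{-2}\|v\|_W^2\lesssim D\Lambda^2E .
\end{equation*}

\emph{Step 4: small tiles.} If $\ell_T<H$, then $T^*$ lies in a fluid voxel $W$ and violates (ii). It therefore has a face in some $\Sigma\subset\partial W\cap\Gamma^I$ on which $\kappa<4\ell_T^2$. It follows that $\delta_\Sigma\le\ell_T$, and that $\delta_\Sigma+\dist(x,\Sigma)\le3\ell_T$ for $x\in T$. Integration by parts gives the Hardy inequality
\begin{equation*}
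\int_0^H\frac{f(t)^2}{(\delta+t)^2}\,dt\le\frac{2f(0)^2}{\delta}+4\int_0^Hf'(t)^2\,dt .
\end{equation*}
We apply it along the normals to $\Sigma$ to the function $\tilde v$ of \eqref{eq:O} on $W$. Since $\delta_\Sigma\ge h$,
\begin{equation*}
\int_W\frac{|v|^2}{(\delta_\Sigma+\dist(x,\Sigma))^2}\,dx\lesssim|\bv|_{1,W}^2+\delta_\Sigma^{-1}\|\bar v\|_\Sigma^2 .
\end{equation*}
Summing over $W$ and $\Sigma$, and using \eqref{eq:trace} and \eqref{eq:grad}, gives $\sum_{\ell_T<H}\ell_T^{-2}\|v\|_T^2\lesssim DE$.

Finally, \eqref{eq:P} implies $\ell_T^{-1}\|\bar v\|_{\partial T}^2\lesssim|\bv|_{1,T}^2+\ell_T^{-2}\|v\|_T^2$. Steps 2--4 bound the sum of these terms.
\end{proof}

Let $A$ be the operator of \eqref{eq:hdg}, and let $P$ be the operator of the inner product defined by \eqref{eq:norms}. All eigenvalues below refer to the spaces modulo the constant pressure.

\begin{theorem}[Well-posedness]
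\label{thm:wp}
There are uniform constants $c_1,c_2>0$ such that, for every image, the eigenvalues of $P^{-1}A$ lie in $[-c_2,-c_1]\cup[c_1/(D\Lambda^2),c_2]$.
\end{theorem}
\begin{proof}
Let $\mathsf A$ and $\mathsf B$ be the matrices of $d_h$ and $b_h$ in orthonormal bases. By Lemmas~\ref{lem:bdd} and~\ref{lem:infsup}, $0\le\mathsf A\lesssim I$ and $|\mathsf B^Tp|\simeq|p|$. In particular, all eigenvalues satisfy $|\lambda|\lesssim1$. Split $u=u_0+u_1$ with $u_0\in\ker\mathsf B$ and $u_1\perp\ker\mathsf B$. Then $|u_1|\lesssim|\mathsf Bu|$, and Lemma~\ref{lem:coer} applied to $u_0$ gives
\begin{equation}
\label{eq:aug}
|u|^2\lesssim D\Lambda^2\big(u^T\mathsf Au+|\mathsf Bu|^2\big).
\end{equation}
It follows that $A$ is invertible. Let $\mathsf Au+\mathsf B^Tp=\lambda u$ and $\mathsf Bu=\lambda p$ with $(u,p)\ne0$. If $0<\lambda\le1$, then $u\ne0$ and $\lambda|u|^2=u^T\mathsf Au+\lambda^{-1}|\mathsf Bu|^2$. So $\lambda\gtrsim1/(D\Lambda^2)$ by \eqref{eq:aug}. If $\lambda<0$, then $p\ne0$ and $|\lambda||p|^2=p^T\mathsf B(\mathsf A+|\lambda|I)^{-1}\mathsf B^Tp\gtrsim|p|^2$.
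\end{proof}

\section{Preconditioning}
\label{s:prec}

We now eliminate the cell unknowns $x=(v,q^s,q^d)$ in favour of the face unknowns $\bar x=(\bar v,\bar q^s,\bar q^d)$. In the corresponding block form of $A$, the local solver and the condensed operator are
\begin{equation*}
l(\bar x):=-A_{11}^{-1}A_{21}^T\bar x,\qquad S_A:=A_{22}-A_{21}A_{11}^{-1}A_{21}^T .
\end{equation*}
We denote the number of face unknowns by $N\simeq h^{-\dim}$.

\subsection{The preconditioner}

Let $m_K$ denote the mean over $\partial K$, and define
\begin{equation}
\label{eq:L}
\begin{split}
\mathcal L(\bar x,r):={}&\sum_{K\in\mathcal T_h^s}h^{-1}\|\bar v-m_K(\bar v)\|_{\partial K}^2+\sum_T\ell_T^{-1}\|\bar v\|_{\partial T}^2+\alpha\|\kappa^{-1/4}\bar v^t\|_{\Gamma^I}^2\\
&+\sum_T\sum_{K\subset T}h\|\bar q^s-r_T\|_{\partial K}^2+\mathcal N(r,\bar q^d)+\sum_{K\in\mathcal T_h^d}\kappa h^{-1}\|\bar q^d-m_K(\bar q^d)\|_{\partial K}^2 .
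\end{split}
\end{equation}
The preconditioner $\bar P$ is defined by $\langle\bar P\bar x,\bar x\rangle=\|\bar x\|_{\bar P}^2:=\min_r\mathcal L(\bar x,r)$. To apply $\bar P^{-1}$, one solves a system with the matrix $\mathsf L$ of $\mathcal L$, with zero right-hand side in the rows for $r$.

On each face $F$ choose an $L^2$-orthogonal basis that contains the constant $1$. If $q_F$ is the mean of $\bar q$ on $F$, then
\begin{equation*}
\|\bar q-m_K(\bar q)\|_{\partial K}^2=\sum_{\{F,F'\}}\frac{|F||F'|}{|\partial K|}(q_F-q_{F'})^2+\sum_F\|\bar q-q_F\|_F^2,
\end{equation*}
where $F$ and $F'$ run over the faces of $K$. Similarly, $\|\bar q-r_T\|_F^2=|F|(q_F-r_T)^2+\|\bar q-q_F\|_F^2$. The interface faces are parallel to the coordinate planes, so the velocity components decouple. Hence $\mathsf L$ is a weighted graph Laplacian plus a nonnegative diagonal. It has $O(N)$ nonzero entries and can be assembled in $O(N)$ operations.

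\subsection{Robustness of the condensed preconditioner}

The next lemma verifies the two conditions on a face norm identified in \cite{HLR25,HLR26}.

\begin{lemma}
\label{lem:lift}
For every image and all $x$ and $\bar x$, we have $\|\bar x\|_{\bar P}\lesssim\tn{(x,\bar x)}$ and $\tn{(l(\bar x),\bar x)}\lesssim\|\bar x\|_{\bar P}$.
\end{lemma}
\begin{proof}
The first bound follows from $h^{-1}\|\bar v-m_K(\bar v)\|_{\partial K}^2\lesssim|\bv|_{1,K}^2$ and the same inequality for $\bq^d$.

Write $l(\bar x)=(l_u,l_p)$. On a cell $K$ these functions satisfy $\nabla\cdot l_u=0$ and, for all $w\in[\mathbb P_k]^{\dim}$,
\begin{align*}
d_K^s((l_u,\bar v),(w,0))+b_K^s((l_p,\bar q^s),(w,0))&=0&&\text{if }K\in\mathcal T_h^s,\\
\kappa^{-1}(l_u,w)_K+b_K^d((l_p,\bar q^d),w)&=0&&\text{if }K\in\mathcal T_h^d .
\end{align*}
Both problems are uniquely solvable, since the velocity forms are positive definite and the divergence maps $[\mathbb P_k]^{\dim}$ onto $\mathbb P_{k-1}$. The first problem reproduces constant velocities and pressures. The second reproduces constant pressures, with $l_u=0$. Rescaling removes $h$ and $\kappa$ and leaves finitely many reference problems. After subtracting constants from the data we therefore find, for $K\subset T$ and for $K\in\mathcal T_h^d$, respectively,
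\begin{align*}
|(l_u,\bar v)|_{1,K}^2+\|l_p-r_T\|_K^2&\lesssim h^{-1}\|\bar v-m_K(\bar v)\|_{\partial K}^2+h\|\bar q^s-r_T\|_{\partial K}^2,\\
\kappa^{-1}\|l_u\|_K^2+\kappa|(l_p,\bar q^d)|_{1,K}^2&\lesssim\kappa h^{-1}\|\bar q^d-m_K(\bar q^d)\|_{\partial K}^2 .
\end{align*}
Summing over the cells gives $\tn{(l(\bar x),\bar x)}^2\lesssim\mathcal L(\bar x,r)$ for every $r$.
\end{proof}

We can now state our first main result.

\begin{theorem}
\label{thm:main}
There are uniform constants $c_1,c_2>0$ such that, for every image, every $h\le H$ and every $\alpha\ge\alpha_0$, the eigenvalues of $\bar P^{-1}S_A$ lie in
\begin{equation*}
[-c_2,-c_1]\cup[c_1/(D\Lambda^2),c_2].
\end{equation*}
MINRES reduces the preconditioned residual by a factor $\epsilon\in(0,1)$ in $O(\sqrt D\,\Lambda\log(2/\epsilon))$ iterations. If $\dim=2$ or the image is anchored, this is $O(\sqrt D\log(2/H)\log(2/\epsilon))$.
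\end{theorem}
\begin{proof}
We have $\langle S_A\bar x,\bar x\rangle=\langle A(l(\bar x),\bar x),(l(\bar x),\bar x)\rangle$. So Lemmas~\ref{lem:bdd} and~\ref{lem:lift} show that every eigenvalue satisfies $|\lambda|\lesssim1$.

Let $\bar g$ be a functional on the face unknowns that annihilates the constant pressure, and put $g=(0,\bar g)$. Then $\langle\bar g,S_A^{-1}\bar g\rangle=\langle g,A^{-1}g\rangle$. The first bound of Lemma~\ref{lem:lift} gives $\langle g,P^{-1}g\rangle\lesssim\langle\bar g,\bar P^{-1}\bar g\rangle$. By Theorem~\ref{thm:wp} there is therefore a uniform $c$ with
\begin{equation*}
-c\,\langle\bar g,\bar P^{-1}\bar g\rangle\le\langle\bar g,S_A^{-1}\bar g\rangle\le cD\Lambda^2\langle\bar g,\bar P^{-1}\bar g\rangle .
\end{equation*}
This means $-c\le1/\lambda\le cD\Lambda^2$, which proves the inclusion.

Suppose the spectrum lies in two intervals $[-a,-b]$ and $[b',a']$ of equal length, which can be arranged by enlarging one of them away from zero. Then $2j$ MINRES steps reduce the residual by at least the factor $2((1-\theta)/(1+\theta))^j$, where $\theta^2=bb'/(aa')$ \cite[Section 3.1]{Greenbaum}. Here $\theta^{-1}\lesssim\sqrt D\,\Lambda$. The last statement follows from Lemma~\ref{lem:hardy}.
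\end{proof}

\begin{corollary}
\label{cor:time}
If $\dim=2$ or the image is anchored, a randomized algorithm achieves this residual reduction with high probability in $O(\sqrt D\,N\log^4N\log(2/\epsilon))$ expected arithmetic operations.
\end{corollary}
\begin{proof}
Adding a grounded vertex turns $\mathsf L$ into a graph Laplacian. For a Laplacian $\mathsf L$ with $O(N)$ entries, the algorithm of \cite[Theorem 1.1]{KS} computes a Cholesky factorization of a matrix $\mathsf Z$ that satisfies $\frac12\mathsf L\le\mathsf Z\le\frac32\mathsf L$ with high probability. Its expected cost and size are $O(N\log^3N)$. Replacing $\mathsf L$ by $\mathsf Z$ changes $\bar P$ by at most the same factors. Each MINRES step then costs $O(N\log^3N)$ operations.
\end{proof}

For a fixed geometry of the usual kind, the restriction on the permeability disappears.

\begin{corollary}
\label{cor:fixed}
Fix $H$ and the two regions, and suppose that every face-connected component of fluid voxels has a face on $\partial\Omega$. Then the condition number of $\bar P^{-1}S_A$ is bounded independently of $h$, of $\alpha\ge\alpha_0$, and of the voxel values $\kappa\in(0,\infty)$.
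\end{corollary}
\begin{proof}
The number $\Lambda$ depends only on the regions. The number $D$ entered the analysis only in \eqref{eq:trace}, and only for faces with $\delta_\Sigma=H$. A rigid motion is controlled by its values on one voxel face. Hence \eqref{eq:K}, applied along chains of fluid voxels that start at $\Gamma^s$, gives $H^{-1}\|\bar v\|_{\Gamma^I}^2\le C|\bv|_{\varepsilon,\Omega^s}^2$, where $C$ depends on the regions but not on $h$ or $\kappa$. So $D$ may be replaced by $1+C$ throughout.
\end{proof}

\section{Lower bounds}
\label{s:lower}

We now show that robustness in the geometry and robustness in $D$ cannot be combined. In this section $\alpha=1$, $f^s=0$ and $D\ge2$. The permeability takes two values: porous voxels with $\kappa=DH^2$ are called \emph{channels}, and those with $\kappa=H^2/D$ are called \emph{walls}. A field $\tilde u$ solves the problem \emph{with accuracy $\epsilon$} if
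\begin{equation*}
\|\tilde u-u_h\|_\Omega\le\epsilon H\|f^d\|_{\Omega^d}.
\end{equation*}
In the constructions we rescale the voxels to unit size. The permeabilities then become $D$ and $1/D$, and the accuracy requirement becomes $\|\tilde u-u_h\|\le\epsilon\|f^d\|$. The Euclidean norm is denoted by $|\cdot|$.

\subsection{Hydraulic circuits}

A \emph{circuit} consists of finitely many \emph{nets} and \emph{dividers}. A divider is a triple $(a;b,c)$ of nets, not necessarily distinct. At \emph{throughput} $z\in\mathbb R$ it draws $2z$ from $a$ and delivers $z$ to each of $b$ and $c$. For a vector $z$ of throughputs, $Gz$ denotes the vector of total inflows into the nets. Each column of $G$ sums to zero.

A \emph{drawing} of a circuit on $\nu\times\nu$ voxels makes each voxel a wall, a channel belonging to one net, or fluid, subject to three rules.
\begin{enumerate}
\item[(a)] The outermost voxels are walls, and channels of different nets do not share a face.
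\item[(b)] The fluid voxels occur in disjoint translates of the patterns in Figure~\ref{fig:pistons}, with one divider pattern for each divider. The fluid part of a pattern is called a \emph{piston}.
\item[(c)] The channels of each net are connected through common faces and straight passages through crossings.
\end{enumerate}
Because wires may cross, every circuit has a drawing.

\begin{figure}[ht]
\[
\begin{array}{ccc}
\cdot&b&\cdot\\ a&\blacksquare&a\\ \cdot&b&\cdot
\end{array}
\qquad\qquad\qquad
\begin{array}{cccccc}
\cdot&c&c&\cdot&\cdot&\cdot\\
a&\blacksquare&\blacksquare&b&b&b\\
a&\blacksquare&\blacksquare&b&b&\cdot\\
a&\blacksquare&\blacksquare&\blacksquare&\blacksquare&c\\
a&\blacksquare&\blacksquare&\blacksquare&\blacksquare&c\\
a&a&a&a&a&\cdot
\end{array}
\]
\caption{A crossing of the nets $a$ and $b$ (left) and a divider $(a;b,c)$ (right). Squares are fluid, dots are walls, and letters are channels of the indicated net.}
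\label{fig:pistons}
\end{figure}

For $\dim=2$, a \emph{block} is a drawing. For $\dim=3$, a block is a slab of five layers of voxels whose middle layer is a drawing. The voxels directly above and below a fluid voxel are channels that belong to no net, and the rest of the slab consists of walls. We consider images made of disjoint blocks surrounded by walls. In three dimensions these images are anchored.

For a divider with piston $\omega$ and a velocity field $u$, define
\begin{equation*}
z(u):=\frac2{|\omega|}\int_\omega(u_1+u_2)\,dx .
\end{equation*}
A rigid motion $\xi$ of this piston sends the fluxes $-2z(\xi)$, $z(\xi)$ and $z(\xi)$ into the channels marked $a$, $b$ and $c$. For the translation along $(1,1)$ this is read off from the figure. The translation along $(1,-1)$ and the rotation about the lower left corner of the piston are odd under reflection in the diagonal. The piston and its three sets of faces are symmetric, so all four quantities vanish for these two motions. In three dimensions, the horizontal components of the additional rigid motions are odd about the middle plane and contribute nothing. For a crossing, the fluxes of a rigid motion through opposite faces cancel.

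\begin{lemma}[Emulation]
\label{lem:emul}
Consider $n_b$ blocks of side $\nu$ with circuit matrices $G^i$, and let $g^i=G^iz_*^i$ with $\|z_*^i\|_\infty\le Z$. Set $f^d=g_a^i$ on one channel of each net $a$ of block $i$, and $f^d=0$ elsewhere. Then, for every $h\le H$,
\begin{equation*}
\frac1{n_b}\sum_i\|G^iz^i(u_h)-g^i\|_1\lesssim\nu^4ZD^{-1/4}.
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Step 1: the energy is small.} The velocity $\bu_h$ minimizes $d_h(\bv,\bv)$ subject to the constraint in \eqref{eq:hdg}. We construct a competitor. Let each divider piston translate with the velocity $(z_*/4,z_*/4)$. The inflow into each net then equals the strength of its sink. Route this flow along a spanning tree of the net, so that all fluxes are $O(\nu^2Z)$. Let each crossing translate according to the two fluxes that pass through it. On a channel, take the field whose $j$th component is affine in $x_j$ and matches the face fluxes. On all other voxels take zero, and let $\bar v$ be the trace of the piston velocity.

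This pair lies in $\boldsymbol V_h$ and satisfies the constraint. It has no viscous energy and vanishes in the walls. Pistons share faces only with channels, so the remaining terms of $d_h$ carry the weights $D^{-1/2}$ and $D^{-1}$. Hence
\begin{equation}
\label{eq:energy}
d_h(\bu_h,\bu_h)\lesssim n_b\nu^6Z^2D^{-1/2}.
\end{equation}

\emph{Step 2: weighted fluxes.} Different nets touch at the corners of the pistons. To control the leakage there uniformly in $h$, we use a logarithmic cutoff. Let $\varrho$ be the distance to the vertices ($\dim=2$) or edges ($\dim=3$) of the voxel grid, and put
\begin{equation*}
\zeta:=\min\big(1,\max(0,\,2+D^{-1}\log\varrho)\big).
\end{equation*}
On a voxel $W$ we have $\|\nabla\zeta\|_W^2\lesssim D^{-1}$ and $\|\zeta/\varrho\|_W^2\lesssim D$. The numbers $\beta:=\int_\Sigma\zeta$ and $\beta':=\int_W\zeta$ are the same for all faces $\Sigma$ and all voxels $W$. They equal $1-O(e^{-D})$, and $\beta\ge1/2$. Let $\Phi_\Sigma:=\int_\Sigma\zeta u_h\cdot n$, and let $E_\omega\ge0$ be the contribution of the cells in $\omega$ to $d_h(\bu_h,\bu_h)$.

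On a channel $W$ we have $E_W=D^{-1}\|u_h\|_W^2$. With outward normals, the divergence theorem gives
\begin{equation}
\label{eq:balance}
\Big|\sum_{\Sigma\subset\partial W}\Phi_\Sigma+\beta'f^d|_W\Big|=|(u_h,\nabla\zeta)_W|\lesssim E_W^{1/2}.
\end{equation}
On a wall $W$ we have $E_W=D\|u_h\|_W^2$. For a face $\Sigma$ of $W$ put $\theta=t'/(t+t')$, where $t=\dist(x,\Sigma)$ and $t'=\dist(x,\partial W\setminus\Sigma)$. Then $|\nabla\theta|\lesssim1/\varrho$, and so
\begin{equation*}
|\Phi_\Sigma|=|(u_h,\nabla(\zeta\theta))_W|\lesssim D^{1/2}\|u_h\|_W=E_W^{1/2}.
\end{equation*}
A piston $\omega$ consists of at most twelve face-connected voxels. By \eqref{eq:K} on each of them, there is one rigid motion $\xi$ with $\|u_h-\xi\|_\omega+\|\bar u_h-\xi\|_{\partial\omega}\lesssim E_\omega^{1/2}$. Since $\xi$ is affine and $\zeta$ is symmetric about the centre of each face,
\begin{equation*}
\Phi_\Sigma=\beta\int_\Sigma\xi\cdot n+O(E_\omega^{1/2})\qquad\text{for }\Sigma\subset\partial\omega .
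\end{equation*}
For a divider we also have $z(\xi)=z(u_h)+O(E_\omega^{1/2})$.

\emph{Step 3: summation.} Add the balances \eqref{eq:balance} over the channels of a net $a$. Interior faces cancel. Up to the errors just estimated, walls and crossings contribute nothing, and the dividers contribute the inflow $\beta(G^iz^i(u_h))_a$. Each voxel or piston occurs in the error terms of boundedly many channels. A block has $O(\nu^2)$ voxels. Summing over its nets and using the Cauchy--Schwarz inequality, we get
\begin{equation*}
\|\beta G^iz^i(u_h)-\beta'g^i\|_1\lesssim\nu E_{\text{block }i}^{1/2}.
\end{equation*}
Since $\|g^i\|_1\lesssim\nu^2Z$, the claim follows from \eqref{eq:energy} by averaging over $i$.
\end{proof}

\begin{lemma}[Multiplier]
\label{lem:mult}
Let $M$ be an $m\times m$ matrix with entries in $2^{-J}\mathbb Z\cap(-1,1)$, where $J\ge1$. There is a circuit with $m$ input nets, $m$ output nets, a ground net and internal nets that has the following properties. For throughputs $z$, let $x$ be the amounts drawn from the inputs, $y$ the amounts delivered to the outputs, and $e$ the restriction of $Gz$ to the internal nets.
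\begin{enumerate}
\item[(i)] For all $z$ we have $|y-Mx|\le\sqrt m\,\|e\|_1$.
\item[(ii)] Every $x\in\mathbb R^m$ is attained by some $z$ with $e=0$ and $\|z\|_\infty\le\|x\|_\infty$.
\item[(iii)] The circuit can be drawn in a square of side $O(mJ)$, in time proportional to the area, with the inputs, the outputs and the ground reaching the rim at places that do not depend on $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use a divider $(a;b,c)$ in two ways. As a \emph{splitter}, with $z=t/2$, it takes an amount $t$ from $a$ and passes $t/2$ to each of $b$ and $c$. As a \emph{reverser}, with $z=-t$, it takes $t$ from $b$ and passes $2t$ to $a$ and $-t$ to $c$. A reverser followed by a splitter turns $t$ into three streams $t$, $t$ and $-t$. We call this pair a \emph{tap}.

Write $M=\sum_{l=1}^J2^{-l}M^l$ with $M^l_{ij}\in\{0,\pm1\}$. Input $j$ feeds a cascade of $J$ splitters. The $l$th splitter sends $2^{-l}x_j$ into a column $(j,l)$ and the same amount to the next splitter, or to the ground if $l=J$. The column passes through $m$ taps and ends in the ground. At the $i$th tap, one stream $t$ continues along the column. Output $i$ receives the other stream $t$, the stream $-t$, or neither, according to $M^l_{ij}$. Unused streams go to the ground.

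The flow graph is acyclic, and each internal net feeds exactly one divider. Forward substitution proves (ii) and shows that $y=Mx$ if $e=0$. In general, $-e$ acts as a set of additional sources in the internal nets. A unit source in an internal net changes each $y_i$ by at most one. This proves (i).

For (iii), place the splitters and taps in an $(m+1)\times mJ$ array. Run each output net and a ground wire along the rows, and join the ground wires along one side. Each entry of the array is one of finitely many circuits. These can be drawn in squares of a common size with terminals at fixed places.
\end{proof}

\subsection{Dense linear systems}

\begin{theorem}
\label{thm:dense}
Let $\dim=2$. Let $M$ be as in Lemma~\ref{lem:mult} with $\|M^{-1}\|\le2^J$, and let $|y_*|=1$. In $O(m^2J^2)$ operations one can construct an image and a source $f^d$ with $1/H=O(mJ)$ and $D=(2^Jm)^{O(1)}$ that have the following property. For every $h\le H$, any solution with accuracy $c\,2^{-J}/m$ yields, through averages over $m$ pistons, a vector $x$ with $|Mx-y_*|\le2^{-J}$. Here $c>0$ is a uniform constant.
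\end{theorem}
\begin{proof}
Take the multiplier for $M$, merge its inputs with the ground, and draw it as one block of side $\nu=1/H=O(mJ)$. Put $g=y_*$ on the outputs, $g=-\sum_iy_{*,i}$ on the ground, and $g=0$ on the internal nets. Lemma~\ref{lem:mult} with $x=M^{-1}y_*$ gives $z_*$ with $Gz_*=g$ and $\|z_*\|_\infty\le2^J$. The equation for the ground holds because the columns of $G$ sum to zero.

Let $x(u)$ be twice the vector of the values $z(u)$ at the first splitters of the cascades. By Lemmas~\ref{lem:mult} and~\ref{lem:emul},
\begin{equation*}
|Mx(u_h)-y_*|\le\sqrt m\,\|Gz(u_h)-g\|_1\lesssim\nu^52^JD^{-1/4}.
\end{equation*}
This is at most $2^{-J-1}$ if $D=(C\nu^54^J)^4$ with $C$ large. Further, $\|M\|\le m$ and $|x(\tilde u)-x(u_h)|\lesssim\|\tilde u-u_h\|$. To keep $\|f^d\|$ bounded, we first multiply suitable equations of $Mx=y_*$ by $-1$, choosing the signs successively so that $|\sum_iy_{*,i}|\le1$. Then $\|f^d\|\le\sqrt2$, and $x=x(\tilde u)$ has the required residual if $c$ is small.
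\end{proof}

Take $J=O(\log m)$ and $h=H$, so that $N=O(m^2\log^2m)$. Suppose that a solver costs $O(N^\gamma)$ operations, with $\gamma\ge1$, whenever $D$ and $1/\epsilon$ are polynomial in $N$. It then solves these dense systems in $O((m\log m)^{2\gamma})$ operations. In particular, Corollary~\ref{cor:time} without the factor $\sqrt D$ would solve dense systems in nearly the time needed to read them.

\subsection{Communication between two subdomains}

The next bound needs no complexity assumption. Two processors know the image and $f^d$ on $\{x_1<1/2\}$ and $\{x_1>1/2\}$, respectively. They may use shared random bits and unlimited local computation. They alternately send a total of $R\ge1$ messages, of lengths fixed in advance, with $B$ bits in all. Each processor then returns $\tilde u$ on its own half. The count includes any setup phase, so the model covers Krylov, multigrid and domain decomposition methods with arbitrary coarse spaces.

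Let $\mathcal C(H,D)$ be the class of problems of this section in which $f^d$ has zero mean and takes a value in $\{0,\pm1\}$ on each porous voxel. If $\dim=3$ we require the image to be anchored. A protocol \emph{solves} this class with accuracy $\epsilon$ if it reaches that accuracy with probability at least $2/3$ on each problem.

We use the following lemma, which is proved in Appendix~\ref{ap:chain}. Here $I$ denotes mutual information in natural units.

\begin{lemma}
\label{lem:chain}
Let $m\ge3$, and let $Q_1,\dots,Q_L$ be independent Haar distributed matrices in $SO(m)$. One processor holds those with odd index and the other holds those with even index. Each may hold further private data that is independent of everything else. They exchange finite messages $\Pi=(\Pi_1,\dots,\Pi_L)$, where $\Pi_t$ is sent by the processor that does not hold $Q_t$. The processor that does not hold $Q_L$ then outputs $\hat x\in\mathbb R^m$. We have
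\begin{equation*}
\mathbb E\,|\hat x-Q_L\cdots Q_1e_1|\ge1-\frac4m\sqrt{L\,I(Q_1,\dots,Q_L;\Pi)} .
\end{equation*}
\end{lemma}

\begin{theorem}
\label{thm:comm}
There are uniform constants $\epsilon_0,\nu_0>0$ with the following property. Let $\nu$ be the largest even integer not exceeding $\min(1/H,D^{1/20})$, and assume that $\nu\ge\nu_0$. For any $h\le H$, a protocol that solves $\mathcal C(H,D)$ with accuracy $\epsilon_0$ using $R\le\nu^{1/2}$ messages must have
\begin{equation*}
B\gtrsim\frac{H^{1-\dim}\,\nu}{R^3\log^2\nu}.
\end{equation*}
\end{theorem}
\begin{proof}
Put $L=R+1$, $J=\lceil3\log_2\nu\rceil$ and $m=\lfloor c\nu/(LJ)\rfloor$, where $c$ is a small absolute constant. Then $m\ge3$ if $\nu_0$ is large.

We build a block from multipliers for matrices $M_1,\dots,M_L$ with a common ground. They occupy consecutive horizontal bands and lie alternately to the left and to the right of the cut. The outputs of each multiplier are the inputs of the next. The outputs of the last one feed $m$ splitters that empty into the ground. These splitters lie on the side of the cut opposite to $M_L$, and $x(u)$ denotes twice the vector of their values $z(u)$. The connecting wires do not depend on the matrices. By Lemma~\ref{lem:mult}, everything fits into a block of side $\nu$ if $c$ is small.

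Set $g=-1$ on the first input of $M_1$, $g=1$ on the ground, and $g=0$ on the other nets. Place $n_b\gtrsim H^{1-\dim}/\nu$ such blocks along the cut. For each block $i$ choose independent Haar matrices $Q_1^i,\dots,Q_L^i$, and let $M_t^i$ be $Q_t^i$ with its entries truncated to $J$ binary digits. Then $\|M_t^i-Q_t^i\|\le\nu^{-2}$, so all products of consecutive $M_t^i$ have norm at most $2$. Hence Lemma~\ref{lem:emul} applies with $Z=2$.

Write $x_*^i=Q_L^i\cdots Q_1^ie_1$. Applying Lemma~\ref{lem:mult}(i) to each multiplier in turn gives
\begin{equation*}
|x^i(u_h)-x_*^i|\le2\sqrt m\,\|G^iz^i(u_h)-g^i\|_1+2L\nu^{-2}.
\end{equation*}
Since $D^{1/4}\ge\nu^5$, the average of the right-hand side over $i$ is $O(\nu^{-1/2})$. We have $\|f^d\|^2=2n_b$. So if the protocol succeeds, the average of $|x^i(\tilde u)-x^i(u_h)|$ is $O(\epsilon_0)$.

Let $\hat x^i$ be the projection of $x^i(\tilde u)$ onto the unit ball. For suitable $\epsilon_0$ and $\nu_0$, the average of $|\hat x^i-x_*^i|$ is at most $1/6$ on success, and it is always at most $2$. Its expectation is thus at most $5/6$. Fix the shared random bits so that this remains true.

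After adding an empty message at the beginning or at the end, the messages are ordered as in Lemma~\ref{lem:chain}. That lemma applies to each block, with the matrices of the other blocks as private data. The blocks are independent, so $\sum_iI(Q_1^i,\dots,Q_L^i;\Pi)\le B$. By concavity of the square root,
\begin{equation*}
\frac56\ge1-\frac4m\sqrt{LB/n_b}.
\end{equation*}
Therefore $B\gtrsim n_bm^2/L\gtrsim H^{1-\dim}\nu/(L^3J^2)$.
\end{proof}

The whole problem is described by $O(H^{-\dim})$ bits. For $D\ge H^{-20}$, a solver with polylogarithmically many messages must therefore transmit as much as the entire image, up to logarithmic factors. Combining the two main theorems gives the following characterization.

\begin{corollary}
\label{cor:threshold}
Let $h=H$ and $D_H:=\min(D,1/H)$. Let $R_*$ be the least number of messages, each of at most $H^{1-\dim}\log^2(2/H)$ bits, with which $\mathcal C(H,D)$ can be solved with accuracy $\epsilon_0$. Then
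\begin{equation*}
D_H^{1/80}\,/\log(2/H)\lesssim R_*\lesssim D_H^2\log^5(2/H).
\end{equation*}
In particular, as $H\to0$, $R_*$ is polylogarithmic in $1/H$ if and only if $D$ is.
\end{corollary}
\begin{proof}
The lower bound is trivial if $\nu<\nu_0$ or $R_*>\nu^{1/2}$. Otherwise Theorem~\ref{thm:comm} gives $R_*^4\gtrsim\nu/\log^4(2/H)$, and $\nu\gtrsim D_H^{1/20}$.

For the upper bound, if $D\ge1/H$ the processors exchange all their data in $O(1/H)$ messages. Let $D<1/H$. No tile crosses the cut. Each processor can find its tiles once it knows the voxels next to the cut, and which larger dyadic cubes next to the cut are fluid. This information, and then the list of tiles next to the cut, takes $O(H^{1-\dim})$ bits. Now $S_A$ and $\mathsf L$ are each a sum of two matrices, one known to each processor, with $O(H^{1-\dim})$ common unknowns. We remove the constant pressure by setting one common face pressure mean to zero. All weights and eigenvalues of $\mathsf L$ then lie between fixed powers of $H$ and $1/H$.

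The Schur complement of the first processor's part of $\mathsf L$ onto the common unknowns is again a Laplacian plus a nonnegative diagonal. Every Laplacian on $j$ vertices is spectrally equivalent, with absolute constants, to one with $O(j)$ edges \cite{BSS}. The first processor forms this approximation, discards the weights below a high power of $H$, rounds the others to powers of two, and sends the result. Using it in the block factorization of $\mathsf L$ gives a preconditioner $\tilde P\simeq\bar P$. Both $\tilde P^{-1}$ and $S_A$ can be applied by exchanging $O(1)$ vectors of common unknowns.

Let $\bar f$ be the condensed right-hand side. By Theorem~\ref{thm:main}, for a small uniform $\tau$ the iteration
\begin{equation*}
\bar x\leftarrow\bar x+\tau\tilde P^{-1}S_A\tilde P^{-1}(\bar f-S_A\bar x)
\end{equation*}
contracts the error in the $\tilde P$-norm by the factor $1-c(D\Lambda^2)^{-2}$. All linear maps involved have norm $H^{-O(1)}$. Rounding the transmitted numbers to $O(\log(2/H))$ bits therefore perturbs each step by at most any prescribed power of $H$. By Lemma~\ref{lem:hardy}, $O(D^2\log^5(2/H))$ steps suffice, after which $\tilde u$ is recovered cell by cell.
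\end{proof}

\section{Conclusions}
\label{s:concl}

On voxel geometries, anchored if three-dimensional, the worst-case difficulty of the coupled Stokes--Darcy system is governed by the interface Darcy number. If this number is bounded, one explicit diagonally dominant matrix preconditions the condensed HDG system up to a logarithm of the image size, for every mesh size and permeability contrast. If it is large, small fluid regions act as pistons, and the coupled system can perform general linear algebra although neither subproblem is difficult on its own.

The exponents in Corollary~\ref{cor:threshold} do not match, and we have not tried to optimize them. For three-dimensional images with floating porous particles, Theorem~\ref{thm:main} holds but Lemma~\ref{lem:hardy} does not bound $\Lambda$. We have not treated unstructured meshes, tensor permeabilities or the dependence on the polynomial degree, and we have not measured the constants numerically.

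\appendix

\section{Proof of Lemma~\ref{lem:hardy}}
\label{ap:hardy}

For a set $S$ of lattice points, let $\mathcal E(S)$ be the sum of $(w_W-w_{W'})^2$ over the pairs $W\sim W'$ in $S$. Let $t\ge1$ be a power of two, and let $S$ be a two-dimensional lattice square of side $7t$ in which $w$ has a zero. The discrete Sobolev inequality \cite[Section 4.9]{BS} bounds the squared oscillation of $w$ on $S$ by $c\log(2t)\mathcal E(S)$. Hence
\begin{equation}
\label{eq:fried}
\sum_Sw^2\lesssim t^2\log(2t)\,\mathcal E(S).
\end{equation}

Partition $\mathbb Z^{\dim}$ into cubes of side $t$. Consider one that contains a fluid voxel $W$ with $t\le\rho_W<2t$, and let $S$ be the concentric cube of side $7t$. Then $S$ contains a solid voxel $W_0$ together with all voxels within distance $t$ of $W_0$. If $\dim=2$, \eqref{eq:fried} applies directly.

If $\dim=3$ and the image is anchored, a chain of touching solid voxels leads from $W_0$ to infinity. By the time it first reaches distance $t$ from $W_0$, it has met $t$ parallel coordinate slices of $S$. Summing \eqref{eq:fried} over these slices bounds the sum of $w^2$ over a subset of $S$ with $|S|/7$ points by $ct^2\log(2t)\mathcal E(S)$. The Poincar\'e inequality on $S$ extends this bound to all of $S$. So \eqref{eq:fried} holds for the cube $S$ as well.

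For fixed $t$, the cubes $S$ have bounded overlap. Therefore
\begin{equation*}
\sum_{t\le\rho_W<2t}\rho_W^{-2}w_W^2\lesssim\log(2t)\,\mathcal E(\mathbb Z^{\dim}).
\end{equation*}
Summing over the powers of two $t\le1/H$ gives $\Lambda^2\lesssim\log^2(2/H)$. \qed

\section{Proof of Lemma~\ref{lem:chain}}
\label{ap:chain}

For a probability measure on $SO(m)$ or on the sphere $S^{m-1}$, let $\KL$ denote its relative entropy with respect to the invariant probability measure. We use two known inequalities.

First, the sphere has Ricci curvature $m-2$. By \cite{OV}, a random vector $y$ on $S^{m-1}$ with law $\pi$ can therefore be coupled with a uniformly distributed vector $w$ so that
\begin{equation}
\label{eq:tal}
\mathbb E\,|y-w|^2\le\frac2{m-2}\KL(\pi).
\end{equation}

Second, let $o_1,\dots,o_m$ be an orthonormal basis and let $f_1,\dots,f_m$ be probability densities on the sphere. Then $\int_{SO(m)}\prod_if_i(Qo_i)^{1/2}\,dQ\le1$ by \cite[Proposition 9]{BCLM}. Let $Q$ have law $\pi$, and let $\pi_w$ be the law of $Qw$. We take $f_i$ to be the density of $\pi_{o_i}$. The variational formula for relative entropy then gives $\frac12\sum_i\KL(\pi_{o_i})\le\KL(\pi)$. Averaging over all bases yields, for uniformly distributed $w$,
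\begin{equation}
\label{eq:sub}
\mathbb E_w\KL(\pi_w)\le\frac2m\KL(\pi).
\end{equation}

We now construct unit vectors $w_0=e_1,w_1,\dots,w_L$ that shadow the partial products. Let
\begin{equation*}
F_t:=(\Pi_1,w_1,\dots,\Pi_{t-1},w_{t-1},\Pi_t),\qquad y_t:=Q_tw_{t-1}.
\end{equation*}
Given $F_t$, couple the conditional law of $y_t$ with the uniform law as in \eqref{eq:tal}. We realize this coupling by letting the holder of $Q_t$ compute $w_t$ from $F_t$, $y_t$ and a new independent random variable $U_t$. Thus $w_t$ is uniform and independent of $F_t$. The actual messages do not use the $w_t$ or the $U_t$.

Each entry of the sequence $\Pi_1,w_1,\Pi_2,w_2,\dots$ is a function of the earlier entries and of the data of one processor. By induction, the data of the two processors remain independent conditionally on any initial part of this sequence.

Let $t\ge2$, and let $\pi$ be the law of $Q_t$ given $F_{t-1}$. Both $w_{t-1}$ and $\Pi_t$ are produced by the processor that does not hold $Q_t$. So $\pi$ is also the law of $Q_t$ given $F_t$, and the law of $y_t$ given $F_t$ is $\pi_{w_{t-1}}$. Since $w_{t-1}$ is uniform and independent of $F_{t-1}$, \eqref{eq:tal} and \eqref{eq:sub} give
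\begin{equation*}
\mathbb E\,|y_t-w_t|^2\le\frac4{m(m-2)}\,\mathbb E\KL(\pi)\le\frac{16}{m^2}\,I(Q_t;F_{t-1}).
\end{equation*}
For $t=1$, the message $\Pi_1$ is independent of $Q_1$, so $w_1=y_1$.

The variable $F_{t-1}$ is a function of $\Pi$, of $Q_1,\dots,Q_{t-1}$, and of the $U_j$. The $U_j$ are independent of the matrices and of $\Pi$. Hence
\begin{equation*}
I(Q_t;F_{t-1})\le I(Q_t;\Pi\mid Q_1,\dots,Q_{t-1}),
\end{equation*}
and by the chain rule the right-hand sides sum to at most $I(Q_1,\dots,Q_L;\Pi)$. Because the $Q_t$ are isometries, the triangle and Cauchy--Schwarz inequalities give
\begin{equation*}
\mathbb E\,|Q_L\cdots Q_1e_1-w_L|\le\sum_{t=1}^L\mathbb E\,|y_t-w_t|\le\frac4m\sqrt{L\,I(Q_1,\dots,Q_L;\Pi)} .
\end{equation*}

Finally, given $F_L$, the vector $w_L$ is uniform and independent of the data of the processor that outputs $\hat x$. It is therefore independent of $\hat x$, and by symmetry
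\begin{equation*}
\mathbb E\,|\hat x-w_L|=\tfrac12\mathbb E\big(|\hat x-w_L|+|\hat x+w_L|\big)\ge1 .
\end{equation*}
The lemma follows from the triangle inequality. \qed

\end{document}
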